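# Optimal Self-Loops for Spectral Recovery of Planted Cliques: Sharp Thresholds for Nonlinear Laplacians of Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The top eigenvector of the signed adjacency matrix finds a clique of size $\beta\sqrt n$ planted in $G(n,1/2)$ when $\beta>1$. Ma and Kunisky proposed to lower this constant by giving each vertex a self-loop whose weight is a nonlinear function of its degree. For Gaussian noise they reached $0.76$ by numerical search, leaving open the best nonlinearity and the case of cliques. We settle both questions. The optimal threshold solves $\beta^2e^{\beta^2}=1$, it is approached by truncations of the weight $-e^{\beta^2-\beta u}$, and it holds for cliques, with exact recovery above it. More generally, we find the sharp threshold when the weights are computed by a graph neural network of any fixed depth and width. These thresholds decrease to $e^{-1/2}$. We also show that the projection used in the earlier analysis, which was expected to be a mere convenience, strictly improves the optimal degree-based threshold.

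## 1. Introduction

The planted clique problem is a basic test of what spectral methods can do. Let $Y$ be the $\pm1$ adjacency matrix, divided by $\sqrt n$, of a random graph with a hidden clique of size $\beta\sqrt n$. The clique pushes an eigenvalue of $Y$ out of the bulk exactly when $\beta>1$. This method ignores the fact that clique vertices have slightly larger degrees.

Ma and Kunisky [13] put the degrees back in through self-loops. Their *nonlinear Laplacian* is $Y+\operatorname{diag}(\sigma(Y\mathbf 1))$, for a bounded function $\sigma$. They described its top eigenpair under Gaussian noise, after compressing the matrix to $\mathbf 1^\perp$. They judged a closed form for the best $\sigma$ to be seemingly intractable, and they expected compression to make no difference. Their construction was motivated by spectral algorithms built from graph neural networks. This leaves four questions.

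1. Which self-loop weight is best, and what threshold does it give?
2. Does the Gaussian theory hold for planted cliques?
3. Is compression only a convenience?
4. How much is gained if a deeper network computes the weights?

We answer all four. Our framing in terms of optimal self-loops follows Wang and Wang [18], who study node classification in the contextual stochastic block model. They compute the error exponent of a linear graph convolution as a function of the self-loop weight. They then bound it by the exponent of the likelihood ratio test and solve for the weight that gives equality. In our setting, a self-loop $d_i$ acts through the resolvent weight $1/(\omega-d_i)$. The best self-loop makes this weight proportional to the likelihood ratio for vertex $i$ belonging to the clique.

### 1.1. Related work

*Planted cliques.* The spectral algorithm is due to Alon, Krivelevich and Sudakov [1]. In the Gaussian analogue, no test based on the eigenvalues of $Y$ works for $\beta<1$ [15]. Deshpande and Montanari [9] reach $\beta>e^{-1/2}$ by message passing, with a number of rounds that diverges at the threshold; see [11] for submatrices. Smaller cliques can be found by spending more time [1, 12]. We do not improve these running times. Our aim is the exact power of one eigenvector computation.

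*Optimal nonlinearities.* The closest work is [13], which proves the depth-one, Gaussian, compressed case of the eigenvalue and overlap formulas in Theorem 3.5. The recursion $s\mapsto\beta^2e^s$ comes from [9]. Our bound over all networks follows the optimality arguments for first-order methods in [6, 16]. The Cauchy–Schwarz inequality was used to optimize spectral preprocessing for phase retrieval in [14].

*Random matrices.* We use Gaussian conditioning [2, 3], the edge of a deformed Wigner matrix [5], and Lindeberg's method [7]. Universality of message passing iterates is known [8]. It does not by itself control the largest eigenvalue of a matrix whose diagonal depends on those iterates. An outlier caused by such dependence also occurs in the TAP Hessian of a spin glass [10].

### 1.2. Main contributions

1. We solve the optimization problem of [13] in closed form, for every nonnegative signal prior.
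2. We determine the sharp threshold for self-loops computed by a network of any fixed depth. The lower bound holds at every width.
3. We prove that all limits are the same for planted cliques as for Gaussian noise, and we obtain exact recovery above the threshold.
4. We disprove the expectation that compression is immaterial.

## 2. Preliminaries

Write $\lambda_1(X)$ for the largest eigenvalue of $X$, and $X_J$ for its principal submatrix on $J$. Limits of random variables are in probability, and "w.h.p." means with probability tending to one. The class $C_b^\infty$ consists of bounded smooth functions whose derivatives are all bounded.

### 2.1. Data models

In both models, $S\subset[n]$ is a uniformly random set of size $k=k_n$.

**Definition 2.1** (Gaussian model). Let $\eta$ be a probability measure on $[0,\infty)$ with second moment $1$ and mean $\mu$. Suppose $k\to\infty$ and $k=o(n)$. Draw $y_i\sim\eta$ independently for $i\in S$, set $y_i=0$ elsewhere, and put $x=y/\|y\|$. We observe
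$$Y=W+\beta_nxx^\top,\qquad \beta_n\to\beta>0,$$
where $W$ is an independent GOE matrix with $W_{ij}\sim N(0,(1+\mathbb 1_{i=j})/n)$. The null model is $Y=W$.

**Definition 2.2** (Clique model). Suppose $k/\sqrt n\to\beta>0$, and add all edges inside $S$ to $G(n,1/2)$. Let $Y_{ij}=n^{-1/2}$ for edges, $Y_{ij}=-n^{-1/2}$ for non-edges, and $Y_{ii}=0$. Put $x=\mathbf 1_S/\sqrt k$, and let $\eta$ be the point mass at $1$. The null model has $S=\emptyset$.

### 2.2. Self-loop networks

**Definition 2.3.** A *network of depth $t\ge1$* consists of:

- integers $1=m_1<\dots<m_t=m$;
- linearly independent functions $f_1\equiv1,f_2,\dots,f_m\in C_b^\infty(\mathbb R^m)$, where for $m_{\ell-1}<a\le m_\ell$ the function $f_a$ depends only on the first $m_{\ell-1}$ coordinates;
- a bounded Lipschitz function $\sigma:\mathbb R^m\to\mathbb R$.

It computes messages $v^a\in\mathbb R^n$ and vertex features $u_i=(u_i^1,\dots,u_i^m)$, layer by layer, through
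$$v^a_i=f_a(u_i),\qquad u^a=Yv^a.$$
Its Laplacian is
$$L=Y+D,\qquad D=\operatorname{diag}(\sigma(u_1),\dots,\sigma(u_n)).$$

For a symmetric matrix $X$, let $X^\circ$ denote its compression to $\{v^1,\dots,v^m\}^\perp$. We view eigenvectors of $X^\circ$ as vectors in $\mathbb R^n$. At depth one, $L$ and $L^\circ$ are the two matrices of [13], except that we do not require $\sigma$ to be monotone.

**Definition 2.4.** Let $X$ be $L$ or $L^\circ$, with unit top eigenvector $w$.

- $X$ *succeeds* if $\lambda_1(X)$ has a strictly larger deterministic limit in the planted model than in the null model, and $\langle w,x\rangle^2$ has a positive limit.
- $X$ *fails* if the two limits of $\lambda_1(X)$ coincide and $\langle w,x\rangle\to0$.

## 3. Main results

**Assumption 3.1.** The data follow Definition 2.1 or Definition 2.2. The network, $\eta$ and $\beta$ are fixed as $n\to\infty$.

Let $z,z'\sim\eta$ be independent. For $j=1,2$, put
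$$\varphi_j(s)=\mathbb E\big[(zz')^je^{szz'}\big]\in(0,\infty],\qquad \varphi_j(\infty)=\infty .$$
The threshold is governed by
$$s_0=0,\qquad s_{\ell+1}=\beta^2\varphi_1(s_\ell),\qquad I_t(\beta)=\beta^2\varphi_2(s_t).\tag{3.1}$$
The function $I_t$ is nondecreasing. Set $\beta_t=\inf\{\beta:I_t(\beta)>1\}$.

### 3.1. Limits of self-loop networks

**Theorem 3.2** (Impossibility). *Under Assumption 3.1, if $I_t(\beta)\le1$, then both $L$ and $L^\circ$ fail for every network of depth $t$.*

The proof shows that $t$ layers can give a vertex a squared signal-to-noise ratio of at most $s_t$. For the signal to leave the bulk, the resolvent weight must have $L^2$ norm at most $1$ and inner product greater than $1/\beta$ with a likelihood ratio. That ratio has squared norm at most $\varphi_2(s_t)$.

### 3.2. Optimal spectral estimator

At depth one, the relevant likelihood ratio is
$$R(u)=\mathbb E\big[z^2\exp(\beta\mu zu-\beta^2\mu^2z^2/2)\big].$$
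Let $R_M$ be $R$ clipped to $[1/M,M]$. With $g\sim N(0,1)$, define
$$\sigma_M(u)=-\frac{(\mathbb E R_M(g)^2)^{1/2}}{R_M(u)}.\tag{3.2}$$
This function is bounded, Lipschitz and nondecreasing, so it belongs to the class considered in [13]. For cliques, we round the eigenvector in the manner of [1, 4].

> **Algorithm 1.** *Input:* $Y$, $k$ and a network.
>
> 1. Compute a unit top eigenvector $w$ of $L^\circ$.
> 2. Let $J$ contain the $\lceil k\log n\rceil$ vertices with the largest $|w_i|$.
> 3. Let $w'$ be a unit top eigenvector of $Y_J$, and set $J_1=\{i\in J:|w'_i|\ge1/(2\sqrt k)\}$.
> 4. Let $J_2$ contain the vertices with at least $3|J_1|/4$ neighbours in $J_1$.
>
> *Output:* the vertices with at least $3k/4$ neighbours in $J_2$.

**Theorem 3.3** (Achievability). *Under Assumption 3.1, if $I_t(\beta)>1$, then $L^\circ$ succeeds for some network of depth $t$ with one message per layer. For $t=1$ one may take $\sigma=\sigma_M$ with $M$ large. In the clique model, Algorithm 1 with this network outputs $S$ w.h.p.*

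Hence $\beta_1$ is the infimum over $\sigma$ of the critical signal strengths studied in [13].

**Corollary 3.4.** *Let $\eta$ be the point mass at $1$, as for planted cliques and Gaussian planted submatrices. Then $s_{\ell+1}=\beta^2e^{s_\ell}$, and $\beta_t$ is the solution of $s_{t+1}=1$. In particular,*
$$\beta_1^2e^{\beta_1^2}=1,\qquad \lim_{M\to\infty}\sigma_M(u)=-e^{\beta^2-\beta u}.$$
*The thresholds decrease strictly, and $1/e<\beta_t^2\le 1/e+1/(t+1)$.*

### 3.3. Performance of a given network

Both theorems rest on an exact description of the top eigenpair. Lemma A.1 constructs limiting features $U$ of a vertex outside $S$, and $U'$ of a vertex in $S$ with amplitude $z$. At depth one, $U=g$ and $U'=g+\beta\mu z$. Write
$$\mathbb E_0\psi=\mathbb E\psi(U),\qquad \mathbb E_1\psi=\mathbb E[z^2\psi(U')].$$
For $\omega>\sigma_+:=\sup\sigma$, put $h_\omega=1/(\omega-\sigma)$ and $H(\omega)=\omega+\mathbb E_0h_\omega$. Values at $\sigma_+$ are defined as limits from the right. Set
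$$\omega_+=\inf\{\omega>\sigma_+:\mathbb E_0h_\omega^2\le1\},\qquad \lambda_+=H(\omega_+),\qquad \rho=\beta\,\mathbb E_1h_{\omega_+},$$
$$\theta(\gamma)=\inf\{\omega>\sigma_+:\gamma\,\mathbb E_1h_\omega\le1\},\qquad \Lambda(\gamma)=H(\max\{\theta(\gamma),\omega_+\}).$$
The function $H$ is strictly convex and is minimized at $\omega_+$.

**Theorem 3.5.** *Under Assumption 3.1 there is a constant $\lambda_0\ge\lambda_+$, depending only on the network, such that the following hold.*

*(a) In the null model, $\lambda_1(L^\circ)\to\lambda_+$ and $\lambda_1(L)\to\lambda_0$.*

*(b) In the planted model, let $L_\gamma=L+(\gamma-\beta)xx^\top$ for $\gamma>0$. Then*
$$\lambda_1(L_\gamma^\circ)\to\Lambda(\gamma),\qquad \lambda_1(L_\gamma)\to\max\{\Lambda(\gamma),\lambda_0\}.$$

*(c) If $\rho<1$, both $L$ and $L^\circ$ fail. If $\rho>1$, then $L^\circ$ succeeds, and with $\theta=\theta(\beta)$,*
$$\langle w,x\rangle^2\to\frac{1-\mathbb E_0h_\theta^2}{\beta^2\,\mathbb E_1h_\theta^2}.$$
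*The matrix $L$ succeeds if $\Lambda(\beta)>\lambda_0$ and fails if $\Lambda(\beta)<\lambda_0$.*

*(d) Let $t=1$ and $\omega>\omega_+$, and put*
$$a_0=\mathbb Eh_\omega(g),\qquad a_1=\mathbb E[g\,h_\omega(g)],\qquad a_2=\mathbb E[(g^2-1)h_\omega(g)].$$
*Then $\lambda_0<H(\omega)$ if $a_0a_2<(1-a_1)^2$, and $\lambda_0>H(\omega)$ if $a_0a_2>(1-a_1)^2$.*

### 3.4. Performance without compression

**Theorem 3.6.** *Under Assumption 3.1, let $\eta$ be the point mass at $1$.*

*(a) There is $\varepsilon>0$ such that, for $\beta<\beta_1+\varepsilon$, the matrix $L$ fails for every network of depth one.*

*(b) Some bounded, nondecreasing, Lipschitz $\sigma$ gives a depth-one network with $\lambda_0>\lambda_+$.*

*(c) For every $\beta>e^{-1/2}$, the matrix $L$ succeeds for some network of finite depth.*

By interlacing, the second eigenvalue of $L$ at depth one is at most $\lambda_1(L^\circ)$. Part (b) therefore gives an outlier when there is no signal at all. This outlier hides the signal for $\beta$ slightly above $\beta_1$, and compression removes it.

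## 4. Numerical values

The table lists the thresholds of Corollary 3.4, rounded to three decimals. They are roots of explicit scalar equations, and no proof relies on their numerical values.

| Self-loops | none | depth 1 | depth 2 | depth 3 | depth $\to\infty$ |
|---|---|---|---|---|---|
| Threshold | 1 | 0.753 | 0.686 | 0.657 | 0.607 |

The value $0.76$ found numerically in [13] was thus within one percent of the optimum. Three matrix–vector products close most of the gap between the plain spectral method and $e^{-1/2}$.

## 5. Discussion and conclusion

The threshold has a simple meaning. Where it is finite, $\varphi_2=\varphi_1'$. So $I_t(\beta)>1$ says that the map $s\mapsto\beta^2\varphi_1(s)$ has slope greater than one at its $t$-th iterate. From that point on, one eigenvector computation can replace the remaining rounds of message passing.

Our impossibility result concerns the limit of the top eigenvalue and the overlap of the top eigenvector, for networks that do not depend on $n$. It does not address finer fluctuations. Theorem 3.5(d) gives a criterion for the uncompressed matrix at depth one, but we have no closed form for its optimal constant. Our universality proof uses the vanishing third moment of the noise, so other edge densities need a further argument.

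## Appendix A. Limits of self-loop networks

Theorem 3.5 is proved in Appendices C and D, from Lemmas A.1 and F.1. The other main results are deduced from it.

### A.1. The limiting law of the features

Write $f=(f_1,\dots,f_m)$, $V=(v^1,\dots,v^m)$ and $\Gamma^n=V^\top V/n$. For a lower triangular matrix $\kappa$, put $\Theta(u)=u-\kappa f(u)$. Each $f_b$ depends only on coordinates before $b$. Hence $\Theta$ is a Lipschitz bijection with Lipschitz inverse, and it acts bijectively on the first $a$ coordinates for every $a$.

**Lemma A.1.** *There are $\kappa$ and $\Gamma\succ0$, depending only on $f$, and a vector $\delta$, with the following properties. Let $Z\sim N(0,\Gamma)$ and $z\sim\eta$ be independent, and put $U=\Theta^{-1}(Z)$ and $U'=\Theta^{-1}(Z+z\delta)$. Then*
$$\Gamma_{ab}=\mathbb E f_a(U)f_b(U),\qquad \delta_a=\beta\,\mathbb E[zf_a(U')].\tag{A.1}$$
*In the Gaussian model:*

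*(i) Under both hypotheses, $n^{-1}\sum_i\psi(u_i)\to\mathbb E_0\psi$ for every continuous $\psi$ of at most quadratic growth.*

*(ii) In the planted model, $\sum_ix_i^2\psi(u_i)\to\mathbb E_1\psi$ for every bounded Lipschitz $\psi$. Also $n^{-1}\sum_{i\in S}\|u_i\|^2\to0$.*

*(iii) Given $y$ and $u^1,\dots,u^m$, on the event $\Gamma^n\succ0$, the matrix $W^\circ$ is a GOE matrix of dimension $n-m$ with off-diagonal variance $1/n$.*

*Proof.* Let $q^1,\dots,q^m$ be the Gram–Schmidt orthonormalization of the messages, completed by a measurable rule in degenerate cases. Let $P_a$ project onto $\{q^1,\dots,q^a\}^\perp$.

The GOE is orthogonally invariant, and its first column is independent of the remaining block. By induction, given $y,Wq^1,\dots,Wq^{a}$, the compression of $W$ to the range of $P_a$ is again GOE. This proves (iii).

It also shows that $P_{a-1}Wq^a$ is conditionally $N(0,(P_{a-1}+q^aq^{a\top})/n)$. On an enlarged probability space we may write this vector as
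$$n^{-1/2}\big(P_{a-1}+(\sqrt2-1)q^aq^{a\top}\big)g^a .$$
Here the $g^a\sim N(0,I_n)$ are independent of each other and of $y$, and $q^a$ is a function of $y,g^1,\dots,g^{a-1}$. Using the symmetry of $W$, we obtain
$$Wq^a=\frac{g^a}{\sqrt n}+\sum_{b\le a}c_{ab}q^b,\qquad c_{ab}=\mathbb 1_{b<a}\frac{\langle g^b,q^a\rangle}{\sqrt n}+O_{\mathbb P}(n^{-1/2}).$$

Let $r^n$ be the lower triangular Cholesky factor of $\Gamma^n$, so that $v^a=\sqrt n\sum_{b\le a}r^n_{ab}q^b$. Whenever the first $a$ messages are linearly independent,
$$u^a=\sum_{b\le a}r^n_{ab}g^b+\sum_{b\le a}\kappa^n_{ab}v^b+\delta_a^ny,\tag{A.2}$$
where $\kappa^n=r^nc(r^n)^{-1}$ on the leading $a\times a$ block and $\delta^n_a=\beta_n\langle y,v^a\rangle/\|y\|^2$. The last term of (A.2) is absent in the null model.

We show by induction on $a$ that these coefficients converge to constants $r,\kappa,\delta$, with $r_{aa}>0$. For $a=1$ the limits are $r_{11}=1$, $\kappa_{11}=0$ and $\delta_1=\beta\mu$.

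Suppose the claim holds for the first $a$ rows, and restrict to the first $a$ coordinates. Put $\bar u_i=\Theta^{-1}(rg_i+y_i\delta)$, where $g_i=(g_i^1,\dots,g_i^a)$. Since $f$ is bounded and Lipschitz, (A.2) gives
$$\|u_i-\bar u_i\|\le\epsilon_n(1+\|g_i\|+y_i)\quad\text{for all }i,\qquad \epsilon_n\to0.$$
Since $k=o(n)$, the law of large numbers shows that the empirical law of $(u_i,g_i)$ converges, in quadratic Wasserstein distance, to the law of $(\Theta^{-1}(rG),G)$ with $G\sim N(0,I_a)$. For bounded Lipschitz $\psi$ it also gives
$$k^{-1}\sum_{i\in S}y_i^j\psi(u_i)\to\mathbb E[z^j\psi(U')],\qquad j=1,2.$$
Here the error vanishes because $\mathbb E[z^j\min\{1,\epsilon(1+\|G\|+z)\}]\to0$ as $\epsilon\to0$.

Consequently $\delta^n_{a+1}$, the leading $(a+1)\times(a+1)$ block of $\Gamma^n$, and the averages $\langle g^b,v^{b'}\rangle/n$ with $b\le a$ and $b'\le a+1$ all converge. The limiting Gram block is positive definite, because the $f_b$ are continuous and linearly independent and $U$ has full support. So row $a+1$ of $r^n$ and of $\kappa^n$ converges, to a limit that depends only on $f$.

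This completes the induction and proves (A.1), (i) and the first part of (ii). Finally, (A.2) gives $\sum_{i\in S}\|u_i\|^2=O_{\mathbb P}(k)$. ∎

### A.2. Proof of Theorem 3.2

Restrict $\Gamma$, $\delta$ and $\Theta$ to the first $m_\ell$ coordinates, and set
$$\hat s_\ell=\delta^\top\Gamma^{-1}\delta,\qquad \xi_\ell(u)=\delta^\top\Gamma^{-1}\Theta(u),\qquad R_{j,\ell}=\mathbb E_z\big[z^je^{z\xi_\ell-z^2\hat s_\ell/2}\big].$$
Put $\hat s_0=0$ and $\xi_0=0$. Under $\mathbb E_0$ we have $\xi_\ell\sim N(0,\hat s_\ell)$. For bounded or nonnegative $\psi$ depending on the first $m_\ell$ coordinates, Gaussian change of measure gives
$$\mathbb E[z^j\psi(U')]=\mathbb E_0[\psi R_{j,\ell}],\qquad \mathbb E_0R_{j,\ell}^2=\varphi_j(\hat s_\ell).\tag{A.3}$$

By (A.1) and Cauchy–Schwarz,
$$\hat s_\ell=\beta^2\sup_{0\ne\psi\in\operatorname{span}(f_1,\dots,f_{m_\ell})}\frac{(\mathbb E_0[\psi R_{1,\ell-1}])^2}{\mathbb E_0\psi^2}\le\beta^2\varphi_1(\hat s_{\ell-1}).\tag{A.4}$$
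Since $\varphi_1$ is nondecreasing, $0<\beta^2\mu^2\le\hat s_t\le s_t$.

Let $h=h_{\omega_+}$. Monotone convergence gives $\mathbb E_0h^2\le1$. The function $h$ is bounded away from zero because $\sigma$ is bounded, whereas $R_{2,t}\to0$ as $\xi_t\to-\infty$. The two functions are therefore not proportional, and
$$\rho=\beta\,\mathbb E_0[hR_{2,t}]<\beta\sqrt{\varphi_2(\hat s_t)}\le\sqrt{I_t(\beta)}\le1 .$$
Theorem 3.5(c) completes the proof. ∎

## Appendix B. Performance of the optimal spectral estimator

### B.1. Proof of Theorem 3.3

*Messages.* We claim that for every $s<s_\ell$, some network with one message per layer has $\hat s_\ell>s$. For $\ell=1$ we have $\hat s_1=s_1$.

Let $s<s_{\ell+1}$. By monotone convergence, each $\varphi_j$ is left-continuous on $(0,\infty]$. So the first $\ell$ layers can be chosen with $\beta^2\varphi_1(\hat s_\ell)>s$. By duality,
$$\sup_{0\ne\psi\in C_c^\infty(\mathbb R^\ell)}\frac{(\mathbb E_0[\psi R_{1,\ell}])^2}{\mathbb E_0\psi^2}=\mathbb E_0R_{1,\ell}^2,$$
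also when the right side is infinite. Choose $f_{\ell+1}$ whose quotient exceeds $s/\beta^2$. A small perturbation makes it linearly independent of the earlier messages. Appending it does not change the earlier layers, so the equality in (A.4) proves the claim.

In particular, we may fix messages with $\beta^2\varphi_2(\hat s_t)>1$.

*Self-loops.* Let $R=R_{2,t}$, let $R_M$ be $R$ clipped to $[1/M,M]$, and put $\sigma=-\|R_M\|/R_M$. Norms are in $L^2(\mathbb E_0)$. The function $R$ is smooth in $\xi_t$ and increases from $0$ to $\infty$, and $\xi_t$ is Lipschitz. So $\sigma$ is bounded and Lipschitz. For $t=1$ it is (3.2).

We have $\sigma_+<0$ and $h_0=R_M/\|R_M\|$, so $\omega_+=0$. Since $RR_M\ge R_M^2-M^{-2}$,
$$\rho=\beta\,\frac{\mathbb E_0[RR_M]}{\|R_M\|}\ge\beta\|R_M\|-\frac{\beta}{M^2\|R_M\|}.$$
As $M\to\infty$, the right side tends to $\beta\sqrt{\varphi_2(\hat s_t)}>1$. By Theorem 3.5(c), $L^\circ$ succeeds for large $M$.

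*Exact recovery.* All statements in this step hold w.h.p. Outside $J$ we have $|w_i|\le(k\log n)^{-1/2}$, so
$$|\langle w,x\rangle|\le\sqrt{|S\cap J|/k}+o(1).$$
Thus $|S\cap J|\ge ck$ for some constant $c>0$.

Let $N=Y-n^{-1/2}\mathbf 1_S\mathbf 1_S^\top$. Given $S$, this matrix is centered apart from a diagonal of norm $n^{-1/2}$. Lemma F.2 gives
$$\max_{|T|\le2|J|}\|N_T\|\le n^{-1/5}.\tag{B.1}$$
Hence $Y_J$ is within $o(1)$ of a rank-one matrix with eigenvalue at least $c\beta/2$. So $w'$ is within $o(1)$ of $\pm\mathbf 1_{S\cap J}/\sqrt{|S\cap J|}$. Each element of $J_1\triangle(S\cap J)$ contributes at least $1/(4k)$ to the squared distance, so there are $o(k)$ such elements. It follows that $S\subset J_2$.

Suppose $J_2\setminus S$ contained a set $T$ of size $\lceil k/\log n\rceil$. Then $\mathbf 1_T^\top N\mathbf 1_{J_1}\ge|T||J_1|/(2\sqrt n)$, which forces $\|N_{T\cup J}\|\ge c'/\sqrt{\log n}$. This contradicts (B.1). Hence $|J_2\setminus S|=o(k)$.

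By Hoeffding's inequality, every vertex outside $S$ has at most $0.6k$ neighbours in $S$. Every vertex of $S$ has $k-1$ neighbours there. The output is therefore $S$. ∎

### B.2. Proof of Corollary 3.4

Here $\varphi_1(s)=\varphi_2(s)=e^s$ and $R(u)=e^{\beta u-\beta^2/2}$, which gives the formulas. The sequence $s_\ell$ increases strictly in $\ell$, and for $\ell\ge1$ it is continuous and strictly increasing in $\beta$. So $\beta_t$ decreases strictly.

If $\beta^2\le1/e$, induction gives $s_\ell<1$ for all $\ell$. If $\beta^2=1/e+\epsilon$ with $\epsilon>0$, then
$$s_{\ell+1}=e^{s_\ell-1}+\epsilon e^{s_\ell}\ge s_\ell+\epsilon.\tag{B.2}$$
Taking $\epsilon=1/(t+1)$ gives the upper bound. ∎

## Appendix C. The top eigenpair under Gaussian noise

We prove Theorem 3.5 in the Gaussian model. The null model is included by taking $\gamma=0$, $S=\emptyset$ and $\theta(0)=\sigma_+$.

Write $L_\gamma=W+B$, where $B=D+\gamma_nxx^\top$ and $\gamma_n\to\gamma$. Let $Q=V(r^n)^{-\top}/\sqrt n$, whose columns form an orthonormal basis of the message space. The messages are bounded and $\Gamma\succ0$, so the rows of $Q$ indexed by $S$ have total squared norm $O_{\mathbb P}(k/n)$.

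### C.1. The compressed matrix

By Lemma A.1(i) and interlacing, the spectral distribution of $B^\circ$ converges to the law of $\sigma(U)$. The support of this law reaches $\sigma_+$.

For $\omega>\sigma_+$, we have $\omega-B\succ0$ if and only if
$$\gamma_n\sum_ix_i^2h_\omega(u_i)<1.$$
The left side tends to $\gamma\mathbb E_1h_\omega$. Thus $\lambda_1(B^\circ)\le\lambda_1(B)\le\theta(\gamma)+o_{\mathbb P}(1)$.

If $\sigma_+<\omega<\theta(\gamma)$, then $p=(\omega-D)^{-1}x$ satisfies, w.h.p.,
$$p^\top(B-\omega)p=\gamma_n\langle x,p\rangle^2-\langle x,p\rangle>0.$$
This vector is supported on $S$, so $\|Q^\top p\|/\|p\|\to0$. Hence $\lambda_1(B^\circ)\ge\omega-o_{\mathbb P}(1)$. In all cases, $\lambda_1(B^\circ)\to\theta(\gamma)$.

By Lemma A.1(iii), we may apply Lemma F.1 conditionally, along almost surely convergent subsequences. This gives
$$\lambda_1(L_\gamma^\circ)\to\inf_{\omega>\theta(\gamma)}H(\omega)=\Lambda(\gamma).$$

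### C.2. The uncompressed matrix

Fix $\lambda>\Lambda(\gamma)$, and let $\omega>\omega_+$ solve $H(\omega)=\lambda$. Let $G^\circ=(\lambda-L_\gamma^\circ)^{-1}$, extended by zero on the message space. W.h.p., $\lambda-L_\gamma\succ0$ if and only if the Schur complement
$$\Sigma_n(\lambda)=\lambda I-Q^\top L_\gamma Q-(L_\gamma Q)^\top G^\circ(L_\gamma Q)$$
is positive definite.

The matrix $L_\gamma Q$ is determined by $y,u^1,\dots,u^m$ and has bounded norm w.h.p. By Lemma F.1, at a cost $o_{\mathbb P}(1)$ we may replace $G^\circ$ by
$$(\omega-B^\circ)^{-1}=\mathcal R-\mathcal RQ(Q^\top\mathcal RQ)^{-1}Q^\top\mathcal R,\qquad \mathcal R=(\omega-B)^{-1}.$$
The bounded matrix $\mathcal R$ differs from $\operatorname{diag}(h_\omega(u_i))$ only on $S\times S$. By Lemma A.1(ii), the rows of $Q$ and of $L_\gamma Q$ indexed by $S$ have vanishing total norm. Lemma A.1(i) now shows that $\Sigma_n(\lambda)$ converges to a matrix $\Sigma(\lambda)$ that involves only $\mathbb E_0$. This limit is the same in the null and planted models.

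The function $\Sigma_n(\lambda)-\lambda I$ is nondecreasing above $\lambda_1(L_\gamma^\circ)$. Applying this in the null model, the least eigenvalue of $\Sigma(\lambda)$ is strictly increasing on $(\lambda_+,\infty)$. Put
$$\lambda_0=\inf\{\lambda>\lambda_+:\Sigma(\lambda)\succ0\}.$$
Together with $\lambda_1(L_\gamma)\ge\lambda_1(L_\gamma^\circ)$, this proves (a) and (b).

For $t=1$ we have $Q=\mathbf 1/\sqrt n$. Writing $h=h_\omega(g)$ and $\sigma=\sigma(g)$,
$$\Sigma(\lambda)=\lambda-\mathbb E\sigma-\mathbb E[(g+\sigma)^2h]+\frac{(\mathbb E[(g+\sigma)h])^2}{\mathbb Eh}.$$
The sum of the last two terms is unchanged if $g+\sigma$ is replaced by $g+\sigma-\omega=g-1/h$. Substituting this and $\lambda=\omega+a_0$ yields
$$\Sigma(\lambda)=\frac{(1-a_1)^2}{a_0}-a_2 .$$
This function is continuous and increasing in $\lambda$, which proves (d).

### C.3. Eigenvectors

This step uses only (a) and (b), so it will apply to both models. If $w$ is a unit top eigenvector of $L^\circ$, then for $\gamma$ on either side of $\beta$,
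$$\lambda_1(L_\gamma^\circ)\ge\lambda_1(L^\circ)+(\gamma-\beta)\langle w,x\rangle^2.$$
Hence $\langle w,x\rangle^2\to\Lambda'(\beta)$ whenever this derivative exists. The same holds for $L$, with $\max\{\Lambda,\lambda_0\}$ in place of $\Lambda$. Note that $\Lambda$ is $1$-Lipschitz, by (b).

If $\rho<1$, then $\Lambda=\lambda_+$ near $\beta$. If $\rho>1$, then for $\gamma$ near $\beta$ we have $\theta(\gamma)>\omega_+$ and $\gamma\mathbb E_1h_{\theta(\gamma)}=1$. Thus $\Lambda(\beta)>\lambda_+$, and implicit differentiation gives
$$\Lambda'(\beta)=H'(\theta)\,\theta'(\beta)=\frac{1-\mathbb E_0h_\theta^2}{\beta^2\mathbb E_1h_\theta^2}>0.$$
All assertions in (c) follow. ∎

## Appendix D. From Gaussian noise to planted cliques

Fix $S$. We compare the clique model with the Gaussian model $W+n^{-1/2}\mathbf 1_S\mathbf 1_S^\top$. For a constant $K\ge0$, consider the following function of $Y$:
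$$X_K=Y+D+(\gamma-\beta)xx^\top-\frac Kn VV^\top .$$
The third term is omitted in the null model.

**Proposition D.1.** *Let $\Phi$ be $\lambda_1(X_K)$ or an entry of $\Gamma^n$. For every $\psi\in C_b^\infty(\mathbb R)$, the values of $\mathbb E\psi(\Phi)$ in the two models differ by $o(1)$.*

A bounded Lipschitz $\sigma$ is a uniform limit of $C_b^\infty$ functions, so we may assume $\sigma\in C_b^\infty$. We may also replace $\lambda_1(X_K)$ by $\tau^{-1}\log\operatorname{tr}e^{\tau X_K}$, with $\tau=\log^2n$, at a cost of at most $1/\log n$. Let $F(Y)=\psi(\Phi)$ after these replacements.

### D.1. Derivative bounds

Index the entries of $Y$ by $e=\{i,j\}$, allowing $i=j$, and let $\partial_e$ be the corresponding derivative. For a set $E$ of indices, let $\Delta(E)$ be the largest number of its members that contain one vertex. Below, $C_Y$ denotes a quantity of the form $C(1+\|Y\|)^C$, with $C$ independent of $n$.

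**Lemma D.2.** *For $1\le r\le4$, every symmetric $Y$ and every $E$,*
$$\sum_{e\in E}|\partial_e^rF|^4\le C_Y\tau^{16}\big(\Delta(E)+|E|/n\big).$$

*Proof.* Call a family of vectors $(p_e)_{e\in E}$ *regular* if $\|p_e\|\le C_Y$ for every $e$, and
$$\sum_{e\in E}\langle w,p_e\rangle^2\le C_Y\Delta(E)\quad\text{for every unit vector }w.$$
A family with $\|p_e\|\le C_Y$ and $p_e$ supported on $e$ is regular. Regularity is preserved by sums, and by multiplication by a matrix of norm at most $C_Y$ that does not depend on $e$. It is also preserved by entrywise products, because
$$\sum_e\langle w,p_e\circ p'_e\rangle^2\le\max_e\|p'_e\|^2\sum_lw_l^2\sum_ep_{e,l}^2 .$$

Let $B_e=\partial_eY$. Then
$$\partial_e^ru^a=Y\partial_e^rv^a+rB_e\partial_e^{r-1}v^a.$$
The last term is supported on $e$. For $r=1$ it is bounded because $f_a$ is bounded. By the chain rule, $\partial_e^rv^a$ is a sum of entrywise products of derivatives of earlier $u^b$, each multiplied by a bounded diagonal matrix that does not depend on $e$.

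Induction on $a$ now shows that $(\partial_e^rv^a)_e$ and $(\partial_e^ru^a)_e$ are regular for $1\le r\le4$. The diagonals of $\partial_e^rD$ form a regular family for the same reason.

Since $\|V\|\le C\sqrt n$, the derivatives of $V^\top V/n$ and $VV^\top/n$ have norm at most $C_Yn^{-1/2}$. This proves the lemma when $\Phi$ is an entry of $\Gamma^n$.

For the other case, put
$$\Pi=\frac{e^{\tau X_K}}{\operatorname{tr}e^{\tau X_K}},\qquad \epsilon_e=\sum_{j=1}^4\operatorname{tr}\big(\Pi(\partial_e^jX_K)^2\big).$$
We have $\|\partial_e^jX_K\|\le C_Y$. Moreover, $\operatorname{tr}(\Pi B_e^2)\le\sum_{i\in e}\Pi_{ii}$ and $\operatorname{tr}(\Pi\operatorname{diag}(p)^2)=\sum_l\Pi_{ll}p_l^2$. Since $\operatorname{tr}\Pi=1$, regularity gives
$$\sum_{e\in E}\epsilon_e\le C_Y\big(\Delta(E)+|E|/n\big).\tag{D.1}$$

By Duhamel's formula, $\partial_e^r\operatorname{tr}e^{\tau X_K}/\operatorname{tr}e^{\tau X_K}$ is a finite sum of integrals of terms
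$$\tau^p\operatorname{tr}(\Pi^{\alpha_1}A_1\cdots\Pi^{\alpha_p}A_p),\qquad 1\le p\le r,$$
over the simplex $\alpha_j\ge0$, $\sum_j\alpha_j=1$. Each $A_j$ is a derivative of $X_K$ of order between $1$ and $4$.

Some $\alpha_j$ is at least $1/4$. Hölder's inequality for Schatten norms then bounds the absolute value of the trace by $\|\Pi^{1/4}A_j\|_4\prod_{l\ne j}\|A_l\|$. Also
$$\|\Pi^{1/4}A_j\|_4^4=\operatorname{tr}(\Pi^{1/2}A_j^2\Pi^{1/2}A_j^2)\le\operatorname{tr}(\Pi A_j^4)\le C_Y\epsilon_e.$$
Since $\epsilon_e\le C_Y$, the chain rule for the logarithm and for $\psi$ gives $|\partial_e^rF|\le C_Y\tau^4\epsilon_e^{1/4}$. Now apply (D.1). ∎

### D.2. Proof of Proposition D.1

Let $\zeta\sim N(b,v)$ with $b\in\{0,1\}$ and $v\in\{1,2\}$. Let $\chi$ be a random variable with $|\chi|\le1$ whose moments of order less than $r$ agree with those of $\zeta$. For smooth $\phi$ with polynomially bounded derivatives,
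$$|\mathbb E\phi(\chi)-\mathbb E\phi(\zeta)|\le C\,\mathbb E|\phi^{(r)}(\zeta)|.\tag{D.2}$$
To see this, expand $\phi$ about $b$ with integral remainder. The polynomial parts cancel. For $\Xi\in\{\chi,\zeta\}$, the expected remainder is at most
$$\int|\phi^{(r)}(b+u)|\;\mathbb E\big[(|\Xi-b|-|u|)^{r-1}\mathbb 1_{|\Xi-b|>|u|}\big]\,du .$$
In both cases the inner expectation is at most $Ce^{-u^2/(2v)}$, which gives (D.2).

Divide the entries of $\sqrt nY$ into four classes.

| Class $E$ | Clique model | Gaussian model | $r$ | Size at most | $\Delta(E)$ at most |
|---|---|---|---|---|---|
| off-diagonal, not inside $S$ | $\pm1$ | $N(0,1)$ | 4 | $n^2$ | $n$ |
| off-diagonal, inside $S$ | $1$ | $N(1,1)$ | 2 | $k^2$ | $k$ |
| diagonal, outside $S$ | $0$ | $N(0,2)$ | 2 | $n$ | 1 |
| diagonal, inside $S$ | $0$ | $N(1,2)$ | 1 | $k$ | 1 |

In every class, $|E|\le Cn^{r/2}$ and $\Delta(E)+|E|/n\le Cn^{(r-1)/2}$.

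For $\alpha\in[0,1]$, let $Y^\alpha$ take each entry independently from the clique model with probability $\alpha$, and from the Gaussian model otherwise. Its mean has bounded norm, and its entries are sub-Gaussian on the scale $n^{-1/2}$. So all moments of $\|Y^\alpha\|$ are bounded uniformly in $n$ and $\alpha$ [17, Corollary 4.4.8].

The derivative $\frac d{d\alpha}\mathbb EF(Y^\alpha)$ is the sum over $e$ of the change in expectation when entry $e$ switches model. Entry $e$ is Gaussian with probability $1-\alpha$. By (D.2), a class $E$ therefore contributes, in absolute value, at most
$$Cn^{-r/2}\sum_{e\in E}\mathbb E\big[|\partial_e^rF(Y^\alpha)|\;\big|\;e\text{ is Gaussian}\big]\le\frac{Cn^{-r/2}}{(1-\alpha)^{1/4}}\sum_{e\in E}\big(\mathbb E|\partial_e^rF(Y^\alpha)|^4\big)^{1/4}.$$
By Hölder's inequality and Lemma D.2, this is at most
$$\frac{Cn^{-r/2}}{(1-\alpha)^{1/4}}\,|E|^{3/4}\,\tau^4n^{(r-1)/8}\le\frac{C\tau^4n^{-1/8}}{(1-\alpha)^{1/4}}.$$
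The integral of the right side over $\alpha\in[0,1]$ tends to zero. ∎

### D.3. Proof of Theorem 3.5 for cliques

Proposition D.1 with $K=0$ transfers the limits of $\lambda_1(L_\gamma)$. It also gives $\Gamma^n\to\Gamma$ in the clique model. So in both models, w.h.p., $\Gamma^n\succeq cI$ and $\|L_\gamma\|\le C$.

On this event, let $w$ be a unit vector whose projection onto the message space has norm $b$. Then
$$w^\top X_Kw\le\lambda_1(L_\gamma^\circ)+4Cb-cKb^2.$$
It follows that
$$\lambda_1(L_\gamma^\circ)\le\lambda_1(X_K)\le\lambda_1(L_\gamma^\circ)+\frac{4C^2}{cK}.$$
Apply Proposition D.1, let $n\to\infty$, and then let $K\to\infty$. This transfers the limits of $\lambda_1(L_\gamma^\circ)$ and proves (a) and (b). Part (c) follows from Section C.3. Part (d) concerns only the limiting constants, so it is already proved. ∎

## Appendix E. Performance without compression

*Proof of Theorem 3.6(a).* If $\rho<1$, Theorem 3.5(c) applies. Suppose instead that $\rho\ge1$. By Section A.2, this forces $\beta>\beta_1$.

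Put $\omega=\max\{\theta(\beta),\omega_+\}$ and $h=h_\omega$. Then $\mathbb E_0h^2\le1$ and $\beta\mathbb E_1h=1$. The function $h_*(g)=e^{\beta g-\beta^2}$ has unit norm, and $\mathbb E_0[hh_*]=e^{-\beta^2/2}\mathbb E_1h$. Hence
$$\mathbb E_0(h-h_*)^2\le2-\frac{2}{\beta e^{\beta^2/2}} .$$
This bound does not depend on $\sigma$, and it tends to zero as $\beta\downarrow\beta_1$.

At $\beta=\beta_1$, the coefficients $(a_0,a_1,a_2)$ of $h_*$ are $e^{-\beta_1^2/2}(1,\beta_1,\beta_1^2)=(\beta_1,\beta_1^2,\beta_1^3)$. For these values,
$$a_0a_2-(1-a_1)^2=2\beta_1^2-1>0,$$
where the inequality holds because $\tfrac12e^{1/2}<1$.

The coefficients are continuous in $L^2$. So there is $\varepsilon>0$, independent of $\sigma$, such that $a_0a_2>(1-a_1)^2$ holds for $h$ whenever $\beta<\beta_1+\varepsilon$. It then also holds for $h_{\omega'}$ with $\omega'$ slightly larger than $\omega$. Theorem 3.5(d) gives $\lambda_0>H(\omega')>\Lambda(\beta)$, so $L$ fails.

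*Proof of (b).* Take $\beta\in(\beta_1,\beta_1+\varepsilon)$ and $\sigma=\sigma_M$ with $\rho>1$. The preceding argument gives $\lambda_0>\Lambda(\beta)>\lambda_+$.

*Proof of (c).* It suffices to show $\Lambda(\beta)>\lambda_0$, and we may compute these constants in the Gaussian model. Choose $M>3$ with $9/(M-3)\le\beta/4$. By Lemma F.2, choose $\epsilon>0$ such that $M\epsilon\le\beta/4$ and, w.h.p., $\|W_T\|\le\beta/4$ for all $|T|\le2\epsilon n$.

By (B.2) and Section B.1, $s=\hat s_t$ can be made arbitrarily large. The score $\xi_t$ is $N(0,s)$ under $\mathbb E_0$ and $N(s,s)$ under $\mathbb E_1$. Take $s$ so large that $\mathbb P(N(0,s)>s/4)\le\epsilon$. Let $\sigma$ equal $-M$ for $\xi_t\le s/2$ and $0$ for $\xi_t\ge3s/4$, with linear interpolation in between.

In the null model, w.h.p., $\|W\|\le3$ and the set $T=\{i:D_{ii}>-M\}$ has at most $2\epsilon n$ elements. If a unit vector $w$ has norm $b$ outside $T$, then
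$$w^\top Lw\le\beta/4+6b+3b^2-Mb^2\le\beta/2.$$
So $\lambda_0\le\beta/2$. In the planted model, $x^\top Lx\to\beta+\mathbb E_1\sigma\ge3\beta/4$. Theorem 3.5(b) now gives $\Lambda(\beta)\ge3\beta/4>\lambda_0$. ∎

## Appendix F. Auxiliary lemmas and proofs

The first lemma is a form of known results on deformed Wigner matrices [5]. We include a short proof under the hypotheses we need.

**Lemma F.1.** *Let $W$ be a GOE matrix of dimension $n-m$, with $m$ fixed and off-diagonal variance $1/n$. Let $A=A_n$ be deterministic, symmetric and bounded in norm. Suppose that its spectral distribution converges to $\nu$ and that $\lambda_1(A)\to\theta$. Put*
$$H(\omega)=\omega+\int\frac{\nu(ds)}{\omega-s},\qquad \Lambda=\inf_{\omega>\theta}H(\omega).$$
*Then $\lambda_1(A+W)\to\Lambda$. Moreover, for $\lambda>\Lambda$ and deterministic vectors $p,p'$ of bounded norm,*
$$p^\top(\lambda-A-W)^{-1}p'-p^\top(\omega-A)^{-1}p'\to0,$$
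*where $\omega>\theta$ is the unique solution of $H(\omega)=\lambda$ with $H'(\omega)\ge0$.*

*Proof.* For unit vectors $v,w$, we have $\mathbb E(v^\top Wv-w^\top Ww)^2\le4\|v-w\|^2/n$. Let $g$ be a standard Gaussian vector and let $\omega>\theta$. The Sudakov–Fernique inequality gives
$$\mathbb E\lambda_1(A+W)\le\mathbb E\max_{\|v\|=1}\Big(v^\top Av+\frac{2\langle g,v\rangle}{\sqrt n}\Big)\le\omega+\frac1n\operatorname{tr}(\omega-A)^{-1}\to H(\omega).$$
Gaussian concentration gives $\mathbb P(|\lambda_1-\mathbb E\lambda_1|>\epsilon)\le2e^{-n\epsilon^2/4}$.

Pass to a subsequence along which $\mathbb E\lambda_1\to\Lambda'\le\Lambda$, and fix $\lambda>\Lambda'$. Let $G=(\lambda+\mathrm i/n-A-W)^{-1}$. Its norm is always at most $n$, and it is bounded outside an exponentially unlikely event. So all moments of $\|G\|$ are bounded, and $\mathbb E\|\operatorname{Im}G\|=O(1/n)$. The Gaussian Poincaré inequality gives
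$$\operatorname{Var}(n^{-1}\operatorname{tr}G)=O(n^{-2}),\qquad \operatorname{Var}(p^\top Gp')=O(n^{-1}).$$

Gaussian integration by parts gives $\mathbb E[WG]=n^{-1}\mathbb E[(\operatorname{tr}G)G+G^2]$. Put $\bar G=\operatorname{Re}\mathbb EG$ and $\omega_n=\lambda-n^{-1}\operatorname{tr}\bar G$. Then, in operator norm,
$$(\omega_n-A)\bar G=I+o(1).$$
The matrix $\bar G$ is bounded and satisfies $\bar G\succeq-o(1)I$. Testing the identity on a top eigenvector of $A$ gives $\omega_n-\lambda_1(A)\ge c>0$. Hence $\bar G=(\omega_n-A)^{-1}+o(1)$.

Taking traces, every limit point $\omega$ of $\omega_n$ satisfies $\omega>\theta$ and $H(\omega)=\lambda$. Thus $\lambda\ge\Lambda$. Since $\lambda>\Lambda'$ was arbitrary, $\Lambda'=\Lambda$.

It remains to identify $\omega$. The normalized resolvent trace is decreasing and Lipschitz to the right of the spectrum, at a fixed distance from it. So for $\lambda'>\lambda$,
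$$\lambda'-\lambda-o(1)\le\omega_n(\lambda')-\omega_n(\lambda)\le C(\lambda'-\lambda)+o(1).$$
Letting $\lambda'\downarrow\lambda$, we find points $\omega'\downarrow\omega$ with $H(\omega')>H(\omega)$. Hence $H'(\omega)\ge0$, and strict convexity determines $\omega$. The variance bound for $p^\top Gp'$ completes the proof. ∎

**Lemma F.2.** *Let $N$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent and centered, with sub-Gaussian norm $O(n^{-1/2})$. If $j=j_n\to\infty$ and $j\le n$, then w.h.p.*
$$\max_{|T|\le j}\|N_T\|\le C\sqrt{(j/n)\log(en/j)} .$$

*Proof.* It suffices to consider $|T|=j$. For each such set, $\mathbb P(\|N_T\|>C(\sqrt j+u)/\sqrt n)\le4e^{-u^2}$ by [17, Corollary 4.4.8]. Take $u^2=2j\log(en/j)$ and sum over the at most $(en/j)^j$ sets. ∎
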